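# Tight Differential Approximation Ratios for Facility Location over a Matroid and for Cardinality-Constrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the facility location problem

$$\max_{S\in\mathcal I}\quad Z(S)=\sum_{j\in J}\max_{i\in S}b_{ij}-\sum_{i\in S}c_i,$$

where $\mathcal I$ is the family of independent sets of a matroid. Because $Z$ changes sign, the guarantees of Cornuejols, Fisher and Nemhauser (1977) and of Ageev and Sviridenko (1999) measure it from a trivial lower bound. We measure it from the value $Z_{\min}$ of the worst feasible solution. We give a deterministic polynomial-time algorithm with $(Z(S)-Z_{\min})/(Z^*-Z_{\min})\ge\rho-\varepsilon$, where $Z^*$ is the optimum and $\rho=1+(e-1)\ln(1-1/e)\approx0.2119$. Achieving $\rho+\varepsilon$ is NP-hard already for partition matroids. For the single constraint $|S|\le K$ we show that $\rho$ is the exact gap of the linear relaxation.

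We then let $Z$ be an arbitrary submodular function, with no assumption on sign or monotonicity. Under the constraint $|S|\le K$ the best possible ratio is exactly $4^{-4/3}\approx0.1575$. A randomized greedy algorithm attains it in expectation, and any larger constant requires exponentially many value queries.

**Keywords:** facility location, submodular function, differential approximation, performance guarantee

## 1 Introduction

Let $I=\{1,\dots,m\}$ be a set of sites and $J$ a set of clients. Opening site $i$ costs $c_i\ge0$, and serving client $j$ from it earns $b_{ij}\ge0$. We consider the problem

$$\max_{S\in\mathcal I}\ Z(S)=\sum_{j\in J}\max_{i\in S}b_{ij}-\sum_{i\in S}c_i, \tag{1}$$

where $Z(\emptyset)=0$ and $(I,\mathcal I)$ is a matroid of rank $r$, given by an independence oracle. The basic cases are a bound $|S|\le K$ on the number of open sites, and separate bounds for disjoint regions (a partition matroid). Write $Z^*$ and $Z_{\min}$ for the largest and smallest values of $Z$ on $\mathcal I$.

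Since $Z$ changes sign, approximate solutions are traditionally compared after subtracting $Z_R=\sum_j\min_i b_{ij}-\sum_i c_i$. For the objective $Z-Z_R$, Cornuejols, Fisher and Nemhauser [7] obtain the ratio $1-1/e$ under $|S|\le K$. Ageev and Sviridenko [1] obtain $2(\sqrt2-1)$ when there is no constraint.

However, $Z_R$ charges for all $m$ sites even if only a few may be opened. The shifted ratio can therefore be close to $1$ for every feasible solution, including the worst one (see Section 6). The *differential ratio* [8, 21]

$$\frac{Z(S)-Z_{\min}}{Z^*-Z_{\min}} \tag{2}$$

does not have this defect. A guarantee for (2) implies the same guarantee with any lower bound on $Z$ in place of $Z_{\min}$. We determine the best guarantee for (2), both for problem (1) and for general submodular functions under a cardinality constraint.

Without constraints, $Z-Z_{\min}$ is a nonnegative submodular function. The algorithm of Buchbinder, Feldman, Naor and Schwartz [6] then has differential ratio $1/2$, which is optimal for general submodular functions in the value oracle model [12]. With a constraint, $Z-Z_{\min}$ is nonnegative only on feasible sets, whereas the guarantees in [4, 5] assume nonnegativity on all sets. The bounds of Nemhauser, Wolsey and Fisher [16] contain a shift that depends on the most negative marginal value. Those of Feige, Immorlica, Mirrokni and Nazerzadeh [11] and of Sviridenko, Vondrák and Ward [18] treat revenue and cost separately, and degenerate when the two nearly cancel. We know of no earlier positive guarantee for (2) in problem (1) under $|S|\le K$.

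To state the results, put

$$\beta_1(x)=e\,(e^{-x}-1+x),\qquad \beta_2(x)=\tfrac13\big((1-x)^4-1+4x\big).$$

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm for (1), over any matroid, that finds a feasible $S$ with*

$$Z(S)\ge xZ^*-\beta_1(x)(Z^*-Z_{\min})-\varepsilon Z^*\qquad\text{for all }x\in[0,1].$$

**Theorem 2.** *Let $Z$ be any submodular function with $Z(\emptyset)=0$. Let the constraint be $|S|\le K$, a partition matroid, or more generally a strongly base orderable matroid. A randomized polynomial-time algorithm, which evaluates $Z$ only on feasible sets, finds a feasible $S$ with*

$$\mathbf E\,Z(S)\ge xZ^*-\beta_2(x)(Z^*-Z_{\min})\qquad\text{for all }x\in[0,1].$$

Neither algorithm needs to know $Z_{\min}$. For $0<\theta\le1$ define $\rho_k(\theta)=\max_{0\le x\le1}\big(x-\beta_k(x)/\theta\big)$. Differentiation gives

$$\rho_1(\theta)=1+\Big(\frac e\theta-1\Big)\ln\Big(1-\frac\theta e\Big),\qquad \rho_2(\theta)=\frac{(1-3\theta/4)^{4/3}-1+\theta}{\theta}.$$

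As $Z_{\min}\le0$, we have $xZ^*-Z_{\min}\ge x(Z^*-Z_{\min})$. So the two algorithms have differential ratios

$$\rho_1(1)-\varepsilon\approx0.2119-\varepsilon\qquad\text{and}\qquad\rho_2(1)=4^{-4/3}\approx0.1575 .$$

The theorems also bound the unshifted profit. Call an instance a *$\theta$-instance* if $Z^*\ge\theta(Z^*-Z_{\min})$, that is, if no feasible solution loses more than $1/\theta-1$ times the optimal profit. On such instances the algorithms earn at least $(\rho_1(\theta)-\varepsilon)Z^*$ and, in expectation, $\rho_2(\theta)Z^*$. Both bounds are optimal.

**Theorem 3.** *Fix a rational $\theta\in(0,1]$ and $\varepsilon>0$. On $\theta$-instances of (1) with a partition matroid, it is NP-hard to find a feasible $S$ with $Z(S)\ge(\rho_1(\theta)+\varepsilon)Z^*$.*

**Theorem 4.** *Fix a rational $\theta\in(0,1]$ and $\varepsilon>0$. Consider $\theta$-instances with a submodular objective and the constraint $|S|\le K$. An algorithm with $\mathbf E\,Z(S)\ge(\rho_2(\theta)+\varepsilon)Z^*$ needs $2^{\Omega(m)}$ value queries. If $Z$ is given by a circuit, no such algorithm runs in polynomial time unless NP = RP.*

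For $\theta=1$ we have $Z_{\min}=0$, so these theorems show that the two differential ratios cannot be improved.

Two cases remain open. For (1) with the single constraint $|S|\le K$ we prove that $\rho_1(1)$ is the exact gap of the linear relaxation, but not that exceeding it is NP-hard. We also do not know whether Theorem 2 holds for all matroids.

## 2 Reduction of the location problem to a system of clauses

We use the reduction of [1]. For a client $j$, order the sites so that $b_{i_1j}\ge\dots\ge b_{i_mj}$, and put $b_{i_{m+1}j}=0$. Give the clause $\{i_1,\dots,i_k\}$ the weight $b_{i_kj}-b_{i_{k+1}j}$. The clauses that meet $S$ then have total weight $\max_{i\in S}b_{ij}$. Collecting the clauses $C_l$ and weights $f_l\ge0$ of all clients, we get

$$Z(S)=\sum_l f_l\min\{1,|S\cap C_l|\}-c(S),\qquad c(S)=\sum_{i\in S}c_i .$$

The linear relaxation of (1) is

$$Z_{LP}=\max_y\ \sum_l f_l\min\Big\{1,\sum_{i\in C_l}y_i\Big\}-\sum_i c_iy_i, \tag{LP}$$

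where $y$ ranges over the convex hull of the incidence vectors of independent sets. Thus $Z_{LP}\ge Z^*$.

The differential guarantee survives if the empty set is forbidden, so that every client must be served. For each feasible singleton $\{i\}$, the function $Z(S\cup\{i\})-Z(\{i\})$ defines an instance of (1) over the matroid with $i$ contracted. One of these instances contains the optimum, and its worst solution is no worse than the worst nonempty feasible set. So it suffices to solve them all and keep the best answer.

## 3 A local search algorithm for facility location

The algorithm finds a set $T$ by local search and then keeps each of its elements with probability $x$. The search uses an auxiliary potential, as in the algorithms of Filmus and Ward [13] and of [18]. We choose the potential so that the analysis bounds a *difference*: the value of the thinned set minus a multiple of $Z(T)$. The worst solution enters only through the inequality $Z(T)\ge Z_{\min}$.

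Fix $x\in(0,1)$ and write

$$a=1-x,\qquad\beta=\beta_1(x),\qquad\lambda=x-\beta .$$

The function $\beta_1$ is strictly convex with $\beta_1(0)=0$ and $\beta_1(1)=1$, so $\lambda>0$. Define $g(0)=0$ and $g(N)=1-a^N-\beta$ for $N\ge1$.

For $T\in\mathcal I$, let $N_l=|T\cap C_l|$. Let $T(x)$ contain each element of $T$ independently with probability $x$. Then

$$\mathbf E\,Z(T(x))-\beta Z(T)=\sum_l f_l\,g(N_l)-\lambda c(T). \tag{3}$$

The function $g$ need not be concave, but the next lemma provides a concave potential for it.

**Lemma 1.** *There are numbers $\lambda=\Delta_0\ge\Delta_1\ge\Delta_2\ge\dots\ge0$ such that*

$$N\Delta_{N-1}-\Delta_N=g(N)-\lambda,\qquad N=0,1,2,\dots, \tag{4}$$

*where the first term is zero for $N=0$.*

*Proof.* Put $\Delta_N=\int_0^1t^N\omega(t)\,dt$, where

$$\omega(t)=\begin{cases}-\beta e^{-t},&0\le t<a,\\ a\,e^{1-t},&a\le t\le1.\end{cases}$$

On each piece $\omega'=-\omega$, and the jump at $a$ is $e^x(a+\beta/e)=1$. Integrating $(t^N\omega)'$ over the two pieces gives

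$$N\Delta_{N-1}-\Delta_N=\begin{cases}a-1+\beta,&N=0,\\ a-a^N,&N\ge1.\end{cases}$$

This is (4). The cases $N=0$ and $N=1$ show that $\Delta_0=\Delta_1=\lambda$.

Finally, $(t^N-a^N)\,\omega(t)\ge0$ on $[0,1]$. Integrating this inequality against $1$ and against $1-t$ yields $\Delta_N\ge a^N\Delta_0\ge0$ and $\Delta_N-\Delta_{N+1}\ge a^N(\Delta_0-\Delta_1)=0$. □

Define the potential

$$\Psi(T)=\sum_l f_l\,(\Delta_0+\dots+\Delta_{N_l-1})-\lambda c(T).$$

A *neighbor* of $T$ is an independent set obtained from $T$ by deleting at most one element and adding at most one. Let $\delta(T)\ge0$ be the largest value of $\Psi(T')-\Psi(T)$ over the neighbors $T'$.

**Lemma 2.** *Every $T\in\mathcal I$ satisfies*

$$\mathbf E\,Z(T(x))\ge\lambda Z_{LP}+\beta Z_{\min}-r\,\delta(T). \tag{5}$$

*Proof.* Let $O\in\mathcal I$, and choose bases $B\supseteq T$ and $B'\supseteq O$. By Brualdi's exchange theorem [3] there is a bijection $\pi:B'\to B$, fixing $B\cap B'$ pointwise, such that $B-\pi(o)+o$ is a base for every $o\in B'$. Hence each of the $r$ sets $(T\setminus\{\pi(o)\})\cup(\{o\}\cap O)$ is a neighbor of $T$.

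If $\pi(o)\in T$, its deletion changes $\Psi$ by $\lambda c_{\pi(o)}-\sum_{l:\,\pi(o)\in C_l}f_l\Delta_{N_l-1}$. If $o\in O$, its subsequent insertion changes $\Psi$ by at least $\sum_{l:\,o\in C_l}f_l\Delta_{N_l}-\lambda c_o$, because $\Delta_N$ is nonincreasing. Summing over $o\in B'$ gives

$$r\,\delta(T)\ge\sum_l f_l\big(|O\cap C_l|\,\Delta_{N_l}-N_l\Delta_{N_l-1}\big)-\lambda c(O)+\lambda c(T).$$

This inequality is affine in the incidence vector of $O$, so it also holds for an optimal solution $y$ of (LP). For real $p\ge0$, equation (4) and the bounds $0\le\Delta_N\le\lambda$ give

$$p\Delta_N-N\Delta_{N-1}=(p-1)\Delta_N+\lambda-g(N)\ge\lambda\min\{1,p\}-g(N).$$

Applying this with $p=\sum_{i\in C_l}y_i$, we obtain

$$r\,\delta(T)\ge\lambda Z_{LP}-\Big(\sum_l f_l\,g(N_l)-\lambda c(T)\Big).$$

Now use (3) and $Z(T)\ge Z_{\min}$. □

*Proof of Theorem 1.* If no feasible singleton has positive value, then $\emptyset$ is optimal by submodularity, and we return it. Assume therefore that $Z^*>0$.

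Start from $T=\emptyset$ and move $\lceil r^2/\varepsilon\rceil$ times to a neighbor of largest potential. We have $\Psi(\emptyset)=0$ and, since $\Delta_N\le\lambda\le1$,

$$\Psi(T)\le\lambda\sum_{i\in T}Z(\{i\})\le rZ^*\qquad\text{for all }T\in\mathcal I .$$

So the visited set $T$ with the smallest $\delta(T)$ has $r\,\delta(T)\le\varepsilon Z^*$. The method of conditional expectations finds $S\subseteq T$ with $Z(S)\ge\mathbf E\,Z(T(x))$. By (5),

$$Z(S)\ge xZ^*-\beta_1(x)(Z^*-Z_{\min})-\varepsilon Z^*.$$

Run this procedure for every multiple $x$ of $\varepsilon$ in $(0,1)$, and return the best of the resulting sets and $\emptyset$. Since $\beta_1$ is increasing, rounding an arbitrary $x$ down to this grid or to $0$ loses at most $\varepsilon Z^*$. The optimum is a positive rational of polynomial length, so computing the $\Delta_N$ to polynomially many digits loses at most another $\varepsilon Z^*$. It remains to replace $\varepsilon$ by $\varepsilon/3$. □

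## 4 A $4^{-4/3}$-approximation algorithm for submodular functions

A matroid is *strongly base orderable* if for any two bases $B,B'$ there is a bijection $\pi:B\to B'$ such that $(B\setminus X)\cup\pi(X)$ is a base for every $X\subseteq B$. Such a bijection necessarily fixes $B\cap B'$ pointwise. Uniform and partition matroids have this property. We may assume that $r$ is even, by adding if necessary one element that lies in every base and does not affect $Z$.

The algorithm is a version of the residual random greedy algorithm of [5]; the analysis is new. It maintains sets $S\subseteq R\in\mathcal I$, initially empty, and repeats the following round $r$ times.

1. Give each $v\notin R$ with $R+v\in\mathcal I$ the weight $w(v)=\max\{0,Z(S+v)-Z(S)\}$.
2. Find a set $M\subseteq I\setminus R$ of maximum weight such that $R\cup M$ is a base.
3. Choose $v\in M$ uniformly at random. Add it to $R$, and add it to $S$ if $w(v)>0$.

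The value $Z(S)$ never decreases, so Theorem 2 is trivial if $Z^*=0$. Otherwise put

$$f=\frac{Z-Z_{\min}}{Z^*-Z_{\min}},\qquad\theta=\frac{Z^*}{Z^*-Z_{\min}},$$

and let $S^*$ be an optimal set. Then $f\ge0$ on $\mathcal I$, $f(\emptyset)=1-\theta$ and $f(S^*)=1$.

For the analysis we also maintain a set $O$, disjoint from $R$, such that $R\cup O$ is a base. Initially $O$ is a base containing $S^*$. In each round, the bijection between $R\cup O$ and $R\cup M$ restricts to a bijection $\pi:O\to M$. When $v$ is chosen, we delete $\pi^{-1}(v)$ from $O$.

Let $S_i$ and $O_i$ be the sets after $i$ rounds. For $0\le j\le r-i$ define

$$h(i,j)=\mathbf E\,f\big(S_i\cup(A\cap S^*)\big),$$

where $A$ is a uniformly random $j$-element subset of $O_i$. All the sets that occur here are feasible.

**Lemma 3.** *The function $h$ has the following properties.*

*(a) $h(i,j)$ is concave in $j$.*

*(b) $h(i+1,0)\ge h(i,1)$ for $i<r$.*

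*(c) $h(i+1,j)\ge\big(1-\frac1{r-i-j}\big)\,h(i,j)$ for $j<r-i$.*

*Proof.* Condition on the first $i$ rounds.

(a) The function $A\mapsto f(S\cup(A\cap S^*))$ is submodular. Its expected increments along a random ordering of $O$ are therefore nonincreasing.

(b) The expected increase of $Z(S)$ in the next round is $w(M)/(r-i)$. Moreover, $w(M)\ge w(O)\ge\sum_{o\in O\cap S^*}(Z(S+o)-Z(S))$.

(c) To compute $h(i+1,j)$ we choose $o\in O$ uniformly, and then a uniform $j$-element set $A\subseteq O-o$. Equivalently, we first choose $A\subseteq O$ and then choose $o\in O\setminus A$ uniformly.

Fix $A$. Let $X=S\cup(A\cap S^*)$, and let $Y$ consist of the elements of $\pi(O\setminus A)$ of positive weight. The set $X\cup Y$ lies in the base $R\cup A\cup\pi(O\setminus A)$. Consequently

$$\sum_{v\in Y}\big(f(X+v)-f(X)\big)\ge f(X\cup Y)-f(X)\ge-f(X).$$

Dividing by $|O\setminus A|=r-i-j$ and averaging gives (c). □

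*Proof of Theorem 2.* We follow two quantities: the current value, and the value after adding a random half of $O$. For $0\le j\le r/2$ put

$$G_j=h(r-2j,0),\qquad H_j=h(r-2j,j).$$

Let $j\ge1$, $i=r-2j$ and $q=1-1/j$. By Lemma 3,

$$h(i+1,0)\ge qG_j+(1-q)H_j,\qquad h(i+1,j)\ge qH_j. \tag{6}$$

Applying the lemma to the next round gives

$$\begin{aligned}
G_{j-1}&\ge h(i+1,1)\ge q\,h(i+1,0)+(1-q)\,h(i+1,j),\\
H_{j-1}&\ge q\,h(i+1,j-1)\ge q\big((1-q)\,h(i+1,0)+q\,h(i+1,j)\big).
\end{aligned}$$

Together with (6), this yields

$$\begin{aligned}
G_{j-1}&\ge q^2G_j+2q(1-q)H_j,\\
H_{j-1}&\ge q^2(1-q)G_j+q\big(q^2+(1-q)^2\big)H_j.
\end{aligned} \tag{7}$$

Put $\kappa=4-3\theta$ and

$$P(u)=\tfrac13(\kappa u-u^4),\qquad Q(u)=\tfrac13\big(\tfrac12\kappa u+u^4\big).$$

We claim that $G_j\ge P(u)$ and $H_j\ge Q(u)$ for $u=2j/r$. For $j=r/2$ we have $G_j=1-\theta=P(1)$, and Lemma 3(a) gives $H_j\ge1-\theta/2=Q(1)$. The coefficients in (7) are nonnegative. Substituting the claim for $j$ therefore gives

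$$\begin{aligned}
G_{j-1}&\ge P(qu)+\tfrac13u^4q(1-q)^2(q+2),\\
H_{j-1}&\ge Q(qu)+\tfrac13u^4q(1-q)^3.
\end{aligned} \tag{8}$$

Since $qu=2(j-1)/r$, the claim follows by downward induction.

The concave function $P$ is largest at $u^*=(\kappa/4)^{1/3}\in(\frac12,1)$. We show that $h(i,0)\ge P(u^*)$ for some $i$. Choose $j$ so that $qu<u^*\le u$, where $u=2j/r$. The midpoint of this interval is $u-1/r=u(1+q)/2$.

Suppose first that $u^*\ge u-1/r$. We have $Q(u)-P(u)=-uP'(u)/2$ and $P'(u)\le0$. So (6) and concavity give

$$h(r-2j+1,0)\ge P(u)-P'(u)/r\ge P(u^*).$$

Suppose next that $u^*<u-1/r$. Then $j\ge2$, because $u^*>\frac12$, and so $q\ge\frac12$. As $P''(t)=-4t^2$,

$$P(u^*)-P(qu)\le2(u^*)^2(u^*-qu)^2\le\tfrac18u^4(1+q)^2(1-q)^2\le\tfrac13u^4q(q+2)(1-q)^2.$$

By (8), $G_{j-1}\ge P(u^*)$.

Since $Z(S)$ never decreases, the output satisfies

$$\mathbf E\,f(S)\ge P(u^*)\ge P(1-x)=1-\theta+\theta x-\beta_2(x)$$

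for every $x\in[0,1]$. Written in terms of $Z$, this is the assertion of the theorem. □

## 5 Hardness of approximation

### 5.1 Facility location

We use the following consequence of the PCP theorem [2] and parallel repetition [17].

**Theorem 5 (hardness of Label Cover).** *For every $\eta>0$ there are finite alphabets $\Sigma,\Lambda$ with the following property. Consider a bipartite graph $(V,W,E)$ with a map $\pi_{vw}:\Sigma\to\Lambda$ on each edge. Labelings $\sigma:V\to\Sigma$ and $\sigma':W\to\Lambda$ satisfy the edge $vw$ if $\pi_{vw}(\sigma(v))=\sigma'(w)$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $\eta$ fraction can.* □

*Proof of Theorem 3.* We add costs to Feige's set system for maximum coverage [10]. The extra point is that the partition constraint bounds the value of every feasible solution from below.

Fix a large integer $D$, put $\eta=D^{-3}$, and choose a rational $c$ with $1-\theta/e-1/D\le c\le1-\theta/e$. The instance is as follows.

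- The sites are the pairs $(v,\sigma)\in V\times\Sigma$. Site $(v,\sigma)$ costs $c\deg(v)/|E|$. At most one site may be opened for each $v$.
- The clients are the outcomes of a random experiment. Choose $w\in W$ with probability $\deg(w)/|E|$, then independent uniform neighbors $v_1,\dots,v_D$ of $w$, and a uniform map $z:\Lambda\to\{1,\dots,D\}$.
- Site $(v,\sigma)$ earns from a client the probability of that outcome, provided that $v_t=v$ and $z(\pi_{vw}(\sigma))=t$ for some $t$. Otherwise it earns nothing from that client.

This instance has polynomial size, and a feasible set $S$ is a partial labeling of $V$. Given $w,v_1,\dots,v_D$ and $\alpha\in\Lambda$, let $n_\alpha$ count the indices $t$ such that $v_t$ is labeled and its label projects to $\alpha$. Put $s=\sum_\alpha n_\alpha/D\in[0,1]$. Averaging over $z$, we find

$$Z(S)=\mathbf E\Big[\,1-\prod_{\alpha\in\Lambda}\Big(1-\frac{n_\alpha}D\Big)-cs\,\Big]. \tag{9}$$

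The expression in brackets is at least

$$1-e^{-s}-cs\ge(1-1/e-c)\,s\ge-(1-\theta)/e .$$

Hence $Z_{\min}\ge-(1-\theta)/e$.

If all edges can be satisfied, a satisfying labeling always has some $n_\alpha=D$. Thus $Z^*\ge1-c\ge\theta/e$, and we have a $\theta$-instance.

Now suppose that at most an $\eta$ fraction of the edges can be satisfied, and fix a feasible $S$. Let $p_w(\alpha)$ be the fraction of the neighbors of $w$ whose labels project to $\alpha$. Two given indices yield the same projection with probability

$$\mathbf E_w\sum_\alpha p_w(\alpha)^2\le\mathbf E_w\max_\alpha p_w(\alpha)\le\eta .$$

So all $n_\alpha\le1$ with probability at least $1-1/D$. In that event the product in (9) is $(1-1/D)^{sD}\ge e^{-s}-1/D$. In any event the bracket is at most $1$. Therefore

$$Z(S)\le\max_{0\le s\le1}\frac{\theta s-\beta_1(s)}e+\frac3D=\frac\theta e\,\rho_1(\theta)+\frac3D .$$

For $D>3e/(\theta\varepsilon)$, an algorithm with ratio $\rho_1(\theta)+\varepsilon$ on $\theta$-instances distinguishes the two cases. □

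### 5.2 Submodular functions

As in [12, 20], we hide a good set inside a function that appears to depend only on cardinality. The function below is chosen so that the continuous versions of the inequalities of Section 4 are tight.

**Lemma 4.** *On the domain $s,t\ge0$, $s+t\le1$, $s<1$ there is a continuously differentiable function $F$ such that:*

*(a) both partial derivatives $F_s,F_t$ are nonincreasing in both variables, and $0\le F\le1$;*

*(b) $F(0,t)=t-\beta_2(t)$ and $F_s(0,t)=F_t(0,t)$;*

*(c) $F(s,t)=s(1-s-t)/(1-s)$ for $s\ge\frac12$.*

*Proof.* Write $u=1-t$ and define

$$F(s,t)=\begin{cases}\frac13(u-u^4)+\frac s3(4u^3-1),&s\le u/2,\\[2pt] k(s)(u-s),&s\ge u/2,\end{cases}\qquad k(s)=\begin{cases}\frac13(1+16s^3),&s\le\frac12,\\[2pt] s/(1-s),&s\ge\frac12.\end{cases}$$

Both formulas for $k$ give $k(\frac12)=1$ and $k'(\frac12)=4$. On the line $u=2s$, both formulas for $F$ give

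$$F=s\,k(s),\qquad F_s=\tfrac13(32s^3-1),\qquad F_t=-k(s).$$

So $F$ is continuously differentiable. Its second derivatives on the three pieces are as follows.

| Piece | $F_{ss}$ | $F_{st}$ | $F_{tt}$ |
|---|---|---|---|
| $s\le u/2$ | $0$ | $-4u^2$ | $4u(2s-u)$ |
| $u/2\le s\le1/2$ | $32s(u-2s)$ | $-16s^2$ | $0$ |
| $s\ge1/2$ | $-2t/(1-s)^3$ | $-1/(1-s)^2$ | $0$ |

All of them are nonpositive, so the first derivatives are nonincreasing.

For $s\ge u/2$ we have $F\ge0$. For $s\le u/2$ the function is affine in $s$ and nonnegative at both ends. At the origin $F=0$ and $F_s=F_t=1$, so $F\le s+t\le1$. Parts (b) and (c) follow from the definition. □

*Proof of Theorem 4.* Fix a large integer $\ell$, and put $\tau=\ell^{-2}$ and $\gamma=(1-1/\ell)^2$. Let $K$ be a multiple of $\ell^2$. For $s,t\ge0$ with $s+t\le1$ define

$$\varphi(s,t)=\begin{cases}F(0,s+t),&s\le\tau,\\ F(s-\tau,t+\tau),&s\ge\tau.\end{cases}$$

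By Lemma 4(b), $\varphi$ is continuously differentiable. By Lemma 4(a), its partial derivatives are nonincreasing in both variables. For a set $O\subseteq I$ of size $K$ put

$$Z_O(S)=\begin{cases}\varphi\Big(\dfrac{|S\cap O|}K,\dfrac{|S\setminus O|}K\Big)-(1-\theta)\gamma\,\dfrac{|S|}K,&|S|\le K,\\[8pt]-3(|S|-K)^2,&|S|>K.\end{cases}$$

*Submodularity.* We check that $Z_O(S+i)+Z_O(S+j)\ge Z_O(S)+Z_O(S+i+j)$ for distinct $i,j\notin S$. For $|S|\le K-2$ this follows from the monotonicity of the derivatives of $\varphi$. For $|S|\in\{K-1,K\}$ it follows from the bound $|Z_O|\le1$ on feasible sets. For $|S|>K$ it is the concavity of the quadratic.

*The optimum.* A subset of $O$ of size $(1-1/\ell+\tau)K$ has $\varphi=F(1-1/\ell,\tau)=\gamma$, by Lemma 4(c). Thus $Z^*\ge\theta\gamma$. Also $Z_{\min}\ge-(1-\theta)\gamma$, so we have a $\theta$-instance.

*Typical sets.* Call $S$ *typical* if $|S|>K$ or $|S\cap O|\le\tau K$. On typical sets, $Z_O$ agrees with a function $Z_0$ that depends only on $|S|$. For feasible $S$ and $t=|S|/K$,

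$$Z_0(S)=t-\beta_2(t)-(1-\theta)\gamma t\le\theta\rho_2(\theta)+1-\gamma. \tag{10}$$

Choose $\ell$ so large that the right side is smaller than $(\rho_2(\theta)+\varepsilon/2)\,\theta\gamma$.

*Value queries.* Let $m=2K/\tau$ and choose $O$ uniformly at random. A fixed feasible set has $\mathbf E|S\cap O|\le\tau K/2$. By Hoeffding's inequality for sampling without replacement [15], it fails to be typical with probability at most $e^{-\tau^2K/2}$.

Consider an algorithm that makes at most $e^{\tau^2K/4}$ queries. Fix its random bits and run it on $Z_0$. With probability $1-o(1)$ over $O$, all its queries and its output are typical. In that case its run on $Z_O$ is the same, and its value is bounded by (10). Averaging shows that for large $K$ there is an $O$ with $\mathbf E\,Z_O(S)<(\rho_2(\theta)+\varepsilon)Z^*$.

*Circuits.* We use the encoding idea of Dobzinski and Vondrák [9]. Take a Boolean formula with $n$ variables and at most one satisfying assignment. Choose $K=O(n)$ with $K>n/\tau^2$, a prime $p\in(K,2K)$, and $I=\{1,\dots,K\}\times\mathbb F_p$. Regard an assignment as the coefficient vector of a polynomial of degree less than $n$. If there is a satisfying assignment, let $O$ be the graph of its polynomial on $\{1,\dots,K\}$.

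Given at most $K$ points, the algorithm of Guruswami and Sudan [14] lists in polynomial time all polynomials of degree less than $n$ that pass through more than $\sqrt{nK}$ of them. Since $\tau K>\sqrt{nK}$, testing the listed assignments recovers $O$ from every set that is not typical. So we can construct a circuit that computes $Z_O$ if the formula is satisfiable, and $Z_0$ otherwise.

Run an algorithm with ratio $\rho_2(\theta)+\varepsilon$ on this circuit. In the satisfiable case its output exceeds the bound (10) with constant probability, since all values are at most $1$. In the unsatisfiable case it never does. By the theorem of Valiant and Vazirani [19], such a polynomial-time test for formulas with at most one satisfying assignment implies NP = RP. □

## 6 An extreme example

Apply Lemma 2 with $x=-\ln(1-1/e)$, so that $\lambda=\rho_1(1)$, and with a set $T$ that maximizes $\Psi$. Since $\beta\le1-\lambda$ and $Z_{\min}\le0$, every instance of (1) satisfies

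$$Z^*-Z_{\min}\ge\rho_1(1)\,(Z_{LP}-Z_{\min}).$$

The following instances show that this constant is best possible even for the constraint $|S|\le K$ of [7].

Let $D\ge2$, $K=D^2$ and $m=DK$. There is one client for each $D$-tuple of sites. It earns $m^{-D}$ from any site in its tuple and nothing from the others. Every site costs $c/K$, where $c=1-(1-1/D)^D$. A set of $sK$ sites has value

$$1-(1-s/D)^D-cs .$$

This function is concave and vanishes at $s=0$ and $s=1$, so $Z_{\min}=0$. As $D\to\infty$ it converges uniformly on $[0,1]$ to $(s-\beta_1(s))/e$. Hence $Z^*\to\rho_1(1)/e$.

The vector with all $y_i=1/D$ is feasible for (LP), and it fully serves each client whose tuple has distinct entries. Therefore $Z_{LP}\ge1-D^2/m-c$, and this lower bound tends to $1/e$. It follows that

$$\frac{Z^*-Z_{\min}}{Z_{LP}-Z_{\min}}\ \longrightarrow\ \rho_1(1)=1+(e-1)\ln(1-1/e).$$

In these instances $Z_R=-cD$. So even the worst feasible solution has $(Z(S)-Z_R)/(Z^*-Z_R)\to1$, while its differential ratio is $0$.
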